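# The Douglas–Rachford Splitting Method with Linearization Need Not Converge in Norm for Linear Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Douglas–Rachford splitting method with linearization solves the split feasibility problem (SFP) with two separate step sizes, a constant $\mu$ and a constant $\sigma$ times a self-adaptive quotient. It converges weakly when $\mu,\sigma>0$ and $\mu+\sigma<2$. For every such pair, we construct an SFP in infinite-dimensional Hilbert spaces, with a closed subspace $C$, with $Q=\{0\}$ and with a compact operator, on which an orbit of the method does not converge in norm. The failure comes from splitting the step size. For affine or suitably symmetric sets, we show that norm convergence holds with Wang's common step size, if its relaxation is bounded away from zero, and also when the self-adaptive step is capped logarithmically.

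**Keywords:** split feasibility problem; Douglas–Rachford splitting method with linearization; self-adaptive step size; norm convergence; counterexample

**MSC:** 47H09; 47J25; 65J10; 90C25

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be closed convex sets, and let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] is to
$$\text{find } x^*\in C \text{ with } Ax^*\in Q. \tag{1}$$
Its solution set $\Gamma$ is assumed nonempty. We call (1) *linear* when $C$ is a subspace and $Q=\{0\}$.

Byrne's CQ algorithm [2] needs an estimate of $\|A\|$, which López et al. [3] avoided by a self-adaptive step. Write $y^k=x^k-P_Cx^k$ and $r^k=(I-P_Q)Ax^k$. Wang [4] used one such step for both constraints:
$$x^{k+1}=x^k-\tau_k(y^k+A^*r^k),\qquad \tau_k=\rho_k\frac{\|y^k\|^2+\|r^k\|^2}{2\|y^k+A^*r^k\|^2},\quad \rho_k\in(0,2). \tag{2}$$
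Tang et al. [5] gave each constraint its own step. With constant parameters, their scheme is
$$x^{k+1}=x^k-\mu y^k-\sigma\eta_kA^*r^k,\qquad \eta_k=\frac{\|r^k\|^2}{\|A^*r^k\|^2}, \tag{3}$$
where $\mu,\sigma\in(0,1)$. We put $\eta_k=\|A\|^{-2}$ if $r^k=0$.

Hu et al. [6] derived (3) by linearizing the Douglas–Rachford method. They allowed $\mu=\beta\theta$ and $\sigma=(1-\beta)\rho$, with $\beta\in(0,1)$ and $\theta,\rho\in(0,2)$. These are exactly the pairs
$$\mu>0,\qquad \sigma>0,\qquad \mu+\sigma<2. \tag{4}$$
They proved weak convergence, also for an adaptive choice of $\beta$, and tested the method on a linear integral operator in $L^2([0,1])$.

For general convex sets, weak convergence is all one can expect. Hundal [7] showed that alternating projections can fail to converge in norm. Related examples exist for averaged projections [8], which are a special case of (3), and for the Douglas–Rachford method [9,10]. All these examples are nonlinear.

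For linear problems, norm convergence is the rule. It holds for cyclic projections [11], for greedy projections [12], and for (3) with $\sigma\eta_k$ replaced by a small constant. Steepest-descent-Kaczmarz methods also converge in norm when their steps are bounded [13]. Linear counterexamples were found by Paszkiewicz [14] and by Kopecká with Müller and Paszkiewicz [15,16]. They need at least three subspaces, and an irregular order of projections designed for the purpose. Scheme (3) offers no such freedom: it iterates one fixed map, which uses both constraints at every step.

In this article we show that (3) nevertheless fails to converge in norm on some linear SFP, for **every** pair (4) (Theorem 1). To our knowledge, this is the first linear counterexample for a self-adaptive projection method. It extends to the adaptive choice of $\beta$ in part of the parameter range (Corollary 1). Theorem 2 shows that (2), with $\inf\rho_k>0$, and a capped version of (3) do converge in norm on linear problems.

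Two ideas are borrowed. Turning a vector through quarter circles by nested subspaces comes from [14–16]. Describing an orbit by Gram matrices is standard in performance estimation [17]. The new task is to make the rule (3) itself produce the required steps.

Section 2 shows how to correct an approximate orbit into an exact one. Section 3 builds a divergent sequence. Section 4 completes it to an approximate orbit and proves the theorems. Section 5 contains concluding remarks.

## 2. Preliminaries

Fix a pair (4) and put $K=16/(\mu(2-\mu-\sigma))\ge16$. Elements of $\mathbb N=\{0,1,\dots\}$ are called *times*. Inequalities between symmetric matrices indexed by $\mathbb N$ refer to their quadratic forms on finitely supported vectors. A symmetric matrix whose $k$th absolute row sum is at most $\omega_k$ lies between $\pm\operatorname{diag}(\omega_k)$. The symbol $[\,\cdot\,]$ equals $1$ if its argument is true and $0$ otherwise.

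**Definition 1.** A *trial sequence* is a bounded sequence $(x_k)$ in a real Hilbert space equipped with an orthogonal projection $P$. We put
$$u_k=(I-\mu P)x_k-x_{k+1},\qquad d_k=\|u_k\|^2-\sigma\langle u_k,x_k\rangle,$$
and call $d_k$ the *defect*. The Gram matrices of $((I-P)x_k)$ and $(Px_k)$ are denoted by $X$ and $Y$.

Defects and inner products add under direct sums. An orbit of (3) on a linear SFP, with $P=I-P_C$, has $d_k=0$ and $u_k=\nu_kA^*Ax_k$, where $\nu_k=\sigma\eta_k$. In particular, $\langle u_k,x_l\rangle/\nu_k$ is symmetric in $k,l$. The next lemma restores these properties when they hold approximately.

**Lemma 1.** *Let $(x_k)$ be a trial sequence with all $d_k>0$. Let $\nu_k>0$, let $G$ be symmetric, and put $R_{kl}=\langle u_k,x_l\rangle-\nu_kG_{kl}$. Define $E_{kk}=|R_{kk}|$ and*
$$E_{kl}=E_{lk}=\frac{|R_{lk}|+\sqrt{\nu_l/\nu_k}\,|R_{kl}|}{1-\nu_l/\nu_k}\qquad\text{if }\nu_l<\nu_k .$$
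*If $k\ne l$ and $\nu_k=\nu_l$, assume $R_{kl}=0$ and put $E_{kl}=0$. Suppose that*

(a) *$X\succeq K\operatorname{diag}(d_k)$ and $G\succeq K\operatorname{diag}(d_k/\nu_k)$;*

(b) *$\sum_lE_{kl}\le d_k/K$ for all $k$;*

(c) *$\sum_k1/(\nu_kd_k)<\infty$.*

*Then there are a linear SFP with compact $A$ and an orbit $(x^k)$ of (3) such that $Ax^k\neq0$ and $\langle x^k,x^l\rangle=\langle x_k,x_l\rangle$ for all $k,l$. Moreover,*
$$\|y^k\|^2\le Y_{kk}+Kd_k,\qquad \sigma\eta_k\|r^k\|^2\ge\tfrac12\nu_kG_{kk}. \tag{5}$$

**Proof.** We replace $(X,Y)$ by $(X-\Delta,Y+\Delta)$ for a symmetric matrix $\Delta$. This preserves the Gram matrix of $(x_k)$. It changes $\langle u_k,x_l\rangle$ by $-\mu\Delta_{kl}$ and $\|u_k\|^2$ by $-\mu(2-\mu)\Delta_{kk}+2\mu\Delta_{k,k+1}$. Take
$$\mu\Delta_{kl}=\frac{\nu_kR_{lk}-\nu_lR_{kl}}{\nu_k-\nu_l}\quad(k\ne l),\qquad \mu\Delta_{kk}=\frac{d_k+2\mu\Delta_{k,k+1}}{2-\mu-\sigma},$$
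with $\Delta_{kl}=0$ if $k\neq l$ and $\nu_k=\nu_l$. The new defects vanish. The new value of $\langle u_k,x_l\rangle/\nu_k$ is the entry $\tilde G_{kl}$ of a symmetric matrix, namely
$$\tilde G_{kl}=G_{kl}+\frac{R_{kl}-R_{lk}}{\nu_k-\nu_l}\quad(\nu_k\ne\nu_l),\qquad \tilde G_{kk}=G_{kk}+\frac{R_{kk}-\mu\Delta_{kk}}{\nu_k},$$
and $\tilde G_{kl}=G_{kl}$ otherwise.

For $k\ne l$, both $\mu|\Delta_{kl}|$ and $\sqrt{\nu_k\nu_l}\,|\tilde G_{kl}-G_{kl}|$ are at most $E_{kl}$. By (b), $\mu(2-\mu-\sigma)\Delta_{kk}$ lies between $\frac78d_k$ and $\frac98d_k$. Comparing row sums and using (a), we get
$$0\preceq\Delta\preceq K\operatorname{diag}(d_k)\preceq X,\qquad \tilde G\succeq \tfrac12G\succeq\operatorname{diag}(d_k/\nu_k).$$

Realize $X-\Delta$ as a Gram matrix in a Hilbert space $C$, and $Y+\Delta$ as one in a Hilbert space $C^\perp$. Let $x^k\in\mathcal H_1=C\oplus C^\perp$ be the resulting vectors, and let $\tilde u_k$ be given by Definition 1. Choose vectors $r^k$ with Gram matrix $\tilde G$, and let $\mathcal H_2$ be their closed span.

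The map $\sum c_kr^k\mapsto(c_k\sqrt{d_k/\nu_k})_k$ is a contraction into $\ell^2$. By (c), the map sending the $k$th unit vector to $\tilde u_k/\sqrt{\nu_kd_k}$ is Hilbert–Schmidt. Their composition $B$ is compact and satisfies $Br^k=\tilde u_k/\nu_k$.

Put $A=B^*$. Then $\langle Ax^l,r^k\rangle=\tilde G_{kl}$, so $Ax^l=r^l\ne0$ and $\tilde u_k=\nu_kA^*Ax^k$. The vanishing of the defect now reads $\nu_k=\sigma\eta_k$. Hence $(x^k)$ is an orbit of (3), and (5) follows from the matrix bounds. □

## 3. Relaxed Projections onto Varying Subspaces

Let $n_0$ be a large integer, and put $N_n=2^{\lceil1.2^n\rceil}$. Let $f_n,h_n$ $(n\ge n_0)$ be an orthonormal basis of $\ker P$.

For each $n\ge n_0$ we introduce two groups $V_n$ and $H_n$ of *modes*, each numbered $j=1,\dots,n^2$. Within a group, let $z_0,\dots,z_{n^2}$ be equally spaced points of a quarter of a unit circle. The arc runs from $f_n$ to $h_n$ for $V_n$, and from $h_n$ to $f_{n+1}$ for $H_n$.

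Let $v_j$ be a unit vector in the plane of the arc that is orthogonal to $z_j$. Give each mode its own vector $g_j$ from an orthonormal basis of $\operatorname{ran}P$. Put $e_j=\alpha_jv_j+g_j$, where $\alpha_j=(\Lambda^3/t_j)^{1/2}$ and
$$\begin{aligned}
V_n:&\quad \Lambda=2^n,&& t_j=\Lambda^{6(n^2+1-j)};\\
H_n:&\quad \Lambda=2^{n^4},&& t_j=\ell_j^3,\quad \ell_j=N_n\Lambda^{2(n^2-j)}.
\end{aligned}$$
For large $n$, we have $\sum_{j\in V_n\cup H_n}\alpha_j^2\le2^{-n}$.

Divide time into consecutive *periods* $n=n_0,n_0+1,\dots$. During period $n$, all modes of earlier periods are *active*, and no mode of a later period is. Period $n$ has four consecutive parts.

1. The *approach* has $\lceil N_n^{2.2}\rceil$ times. No mode of period $n$ is active.
2. The interval $\mathcal V_n$ consists of one *phase* for each mode of $V_n$, in order. Phase $j$ has $t_j$ times. In it, $H_n$ and the first $j$ modes of $V_n$ are active. Thus $|\mathcal V_n|\le2^{6n^3+1}$.
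3. At a single time $k_n$, no mode of period $n$ is active.
4. The *excursion* $\mathcal E_n=(k_n,k_n']$ begins with one phase for each mode of $H_n$. Phase $j$ has $t_j+2\ell_j^2$ times, and the first $j$ modes of $H_n$ are active in it. The excursion ends with a *tail* $\mathcal T_n$ of $2^{7n^3}$ times, in which $H_n$ is active. The group $V_n$ becomes active again at the last time $k_n'$.

Let $s_j$ be the first time of the phase of mode $j$. Let $\Pi_k$ be the projection onto the orthogonal complement of the vectors $e_j$ active at time $k$. Define the trial sequence
$$\hat x_0=f_{n_0},\qquad \hat x_{k+1}=\Pi_k(I-\mu P)\hat x_k,$$
and let $\hat u_k$ be as in Definition 1. Put
$$\begin{aligned}
j\in V_n:&\quad U_j=[s_j,k_n)\cup[k_n',\infty),&& W_j=[0,s_j]\cup\mathcal E_n;\\
j\in H_n:&\quad U_j=\mathcal V_n\cup[s_j,\infty),&& W_j=(k_n,s_j].
\end{aligned}$$

**Lemma 2.** *For all large $n_0$, the following hold.*

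(i) *$(\hat x_k)$ does not converge in norm, and $\sum_k\big(\|\hat u_k\|^2+\mu(2-\mu)\|P\hat x_k\|^2\big)\le1$.*

(ii) *$\langle\hat u_k,\hat x_l\rangle=\sum_j\langle\hat u_k,g_j\rangle\langle e_j,\hat x_l\rangle$. Each factor has modulus at most $2\alpha_j$. The first vanishes unless $k\in U_j$, and the second vanishes unless $l\in W_j$.*

(iii) *There is $c$, which may depend on $n_0$ but not on $n$, such that $|\langle e_j,\hat x_l\rangle|\le c2^{-n^4}$ for $j\in V_n$ and $l\in\mathcal T_n$, and $\|\hat u_{k_n'}\|\le cn2^{-n^4}$.*

**Proof.** The sum in (i) telescopes against $\|\hat x_k\|^2$.

Consider a stretch of times with a fixed active set $J$. Let $\Pi$ be its projection, $Z=\operatorname{ran}\Pi$ and $T=\Pi(I-\mu P)$. The map $T$ is a linear contraction. On $Z$ it is self-adjoint, with spectrum in $[1-\mu,1]$ and $\langle x,(I-T)x\rangle=\mu\|Px\|^2$. Hence, for $x\in Z$ and $j\in J$,
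$$\|PT^tx\|\le c_\mu(t+1)^{-1/2}\|x\|,\qquad |\langle v_j,x\rangle|\le\|Px\|/\alpha_j, \tag{6}$$
where the second bound uses $x\perp e_j$. Since $T^tv_j=T^{t-1}\Pi v_j$, duality gives
$$\|T^tv_j\|\le c_\mu/(\alpha_j\sqrt t)\qquad(j\in J,\ t\geq1). \tag{7}$$

For $z\in\ker P$, put $\omega^2=\sum_{i\in J}\alpha_i^2\langle v_i,z\rangle^2$. The vector $z'=z-\sum_{i\in J}\alpha_i\langle v_i,z\rangle g_i$ lies in $Z$, and $\|z'-z\|=\|Pz'\|=\omega$. Since $(1-s^t)^2\le2t(1-s)$ on $[-1,1]$, we have $\|T^tz'-z'\|\le2\sqrt t\,\omega$. Therefore
$$\|T^tz-z\|\le4\sqrt t\,\omega. \tag{8}$$

Apply (7) and (8) to phase $j$, counting $\mathcal T_n\setminus\{k_n'\}$ as part of the last phase of $H_n$. Its length lies in $[t_j,2t_j]$. We have $\alpha_j^2t_j=\Lambda^3$, and the earlier modes of the same group satisfy $t_j\sum_{i<j}\alpha_i^2\le2\Lambda^{-3}$.

For $j\in H_n$, every other active $v_i$ is orthogonal to $z_j$. For $j\in V_n$, the only exceptions lie in $H_{n-1}\cup H_n$, and they contribute at most $2^{6n^3}N_{n-1}^{-2}$ to $t_j\omega^2$. Thus the phase maps $z_{j-1}$ to within $O(2^{-n})$ of $\cos(\pi/(2n^2))z_j$.

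The step at $k_n$ fixes $h_n$. The time $k_n'$ and the next approach form a stretch of at most $N_n^{2.7}$ times. For $z=f_{n+1}$ this stretch has $\omega^2\le2^{3n^4+1}N_n^{-3}$, so it moves $f_{n+1}$ by $O(2^{-n})$.

All the maps are linear contractions, so these errors add. The product of all the cosines tends to $1$ as $n_0\to\infty$. For large $n_0$, the iterate at the start of $\mathcal V_n$ is therefore within $1/4$ of $f_n$, for every $n$. This proves (i).

The vector $\hat u_k$ is a combination of the active $e_j$, with coefficients $\langle\hat u_k,g_j\rangle$, and $j$ is active exactly on $U_j$. By induction, $|\langle g_j,\hat x_k\rangle|\le\alpha_j$. Indeed, an active step makes $\hat x_{k+1}\perp e_j$, and an inactive step multiplies this coordinate by $1-\mu$. This gives both bounds in (ii).

Moreover, $\hat x_l\perp e_j$ if $j$ is active at time $l-1$. Up to the start of $\mathcal V_n$, the iterates have no component along $h_n$, $f_{n+1}$ or the $g_j$ with $j\in H_n$. This proves (ii).

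For (iii) we may assume $n>n_0$. If $l\in\mathcal T_n$, then (6) gives $\|P\hat x_l\|\le c_\mu N_n^{-3/2}$. The last mode of $H_n$ has $v_j=\pm h_n$, so (6) also gives $|\langle h_n,\hat x_l\rangle|\le c_\mu2^{-3n^4/2}$.

The vector $f_n$ is a combination, with coefficients $O(n^2)$, of the $v_j$ of the first and last modes of $H_{n-1}$. Hence
$$|\langle f_n,\hat x_l\rangle|=O\big(n^2(2^{2n^6}N_{n-1}/N_n)^{3/2}\big)=O(2^{-n^4}).$$
This proves the first bound. Finally, subtracting $\sum_{j\in V_n}\langle e_j,\hat x_{k_n'}\rangle g_j$ from $\hat x_{k_n'}$ gives a point of $\operatorname{ran}\Pi_{k_n'}$. Together with the bound on $\|P\hat x_{k_n'}\|$, this proves the second. □

Call a time *marked* if it is $0$, some $s_j$, or the first or last time of a tail. For $k$ in period $n$, put
$$a_k=\|\hat u_k\|^2+\|P\hat x_k\|^2+2^{-n}[k\text{ is marked}]+2^{-8n^3}[k\in\mathcal V_n\cup\mathcal T_n]. \tag{9}$$
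Then $\sum a_k$ is bounded independently of $n_0$. By Lemma 2(ii), $|\langle\hat u_k,\hat x_k\rangle|\le4a_k$, so the defect of $(\hat x_k)$ has modulus at most $9a_k$.

## 4. Convergence Analysis

We now form the direct sum of $(\varepsilon\hat x_k)$, for a small $\varepsilon>0$, with auxiliary trial sequences, in such a way that Lemma 1 applies. Such a sum does not converge in norm, because its first summand does not.

### 4.1. The case $\sigma\ge1$

**Lemma 3.** *If $\sigma\ge1$, some trial sequence with $(\varepsilon\hat x_k)$ as a direct summand satisfies the hypotheses of Lemma 1.*

**Proof.** Here $\mu<1$. Let $\prec$ be the order on times obtained by moving each $\mathcal E_n$ to just before $\mathcal V_n$. The steps $\nu_k$ will increase rapidly along $\prec$, so we want
$$\langle u_l,x_k\rangle=0\quad\text{for }l\prec k. \tag{10}$$
By Lemma 2(ii), $(\hat x_k)$ satisfies (10), except when $l=k_n'$ and $k\in\mathcal V_n$.

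*Step 1: a source of positive defect.* In $\mathbb R^2$, let $P$ project onto the second coordinate. Put $e=(\cos\omega,\sin\omega)$ and $r=1-\mu\sin^2\omega$, and define
$$\xi_t=(1,0)\ \ (t\le0),\qquad \xi_t=r^{t-1}(\cos\omega)e\ \ (1\le t\le L),\qquad \xi_t=0\ \ (t>L).$$
For $0\le t<L$, the vector $\xi_{t+1}$ is the projection of $(I-\mu P)\xi_t$ onto $\mathbb Re$. So $\langle u_t,\xi_{t'}\rangle$ vanishes for $t<t'$, and it is nonnegative for $t=t'$.

The defect equals $(1-\sigma)\sin^2\omega$ at $t=0$ and $\mu^2r^{2t-2}\sin^2\omega\cos^4\omega$ for $1\le t<L$. It is at least $-2r^{2L-2}$ at $t=L$, and zero elsewhere. Its sum tends to $\mu/2$ as $L\to\infty$ and then $\omega\to0$. Fix $\omega$ and $L\ge5$ for which the sum is positive.

Take $\gamma>1$ close to $1$, with $\gamma^{10L}\le2$. Put $\phi_k=\sum_l\gamma^{-|k-l|}a_l$, and $\phi_i=\phi_0$ for $i<0$. Form the direct sum of the copies $(\sqrt{\phi_i}\,\xi_{k-i})_k$, $i\ge-L$, with the following changes.

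- If $k_n-L<i\le k_n$, place the values at times $k>k_n$ in a new orthogonal plane.
- If $i\in\mathcal E_n$, replace the values at times $k\le k_n$ by zero.
- If $i\in\mathcal E_n$ and also $i+L>k_n'$, start this copy at time $k_n+1$ from $\sqrt{\phi_i}(1,-\cot\omega)\perp e$. Apply $I-\mu P$ until time $i$, and then the same maps as for $\xi$.

In the third case, the value at time $i$ is $\sqrt{\phi_i}(1,o(1))$ as $n_0\to\infty$.

This sum satisfies (10). For $l<k$, the only new issue is the vector added at $l=k_n$. It is orthogonal to all values after $k_n'$, and the times in $\mathcal E_n$ precede $k_n$ in the order $\prec$. If $l>k$ and $l\prec k$, then $l\in\mathcal E_n$ and $k\le k_n$ for some $n$. In that case, each plane in which $u_l\ne0$ has value zero at time $k$. The sum also satisfies $\langle u_k,x_k\rangle\ge0$.

For $\gamma$ close to $1$ and $n_0$ large, its defect at times $k\notin\{k_n\}$ lies between two positive multiples of $\phi_k$. At $k_n$, the copies that are cut off contribute at least $-4(L+1)\phi_{k_n}$. The copies that are switched on contribute at least $\sum_{i\in\mathcal E_n}\phi_i\ge5L\phi_{k_n}$.

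Now add $(\varepsilon\hat x_k)$, and call the resulting defect $D_k$. For small $\varepsilon$, we have $\sum D_k<\infty$ and $D_k\ge c\phi_k$, with $c>0$ independent of $\varepsilon$.

*Step 2: the bound on $X$.* For each time $i$, add the scalar sequence $(\sqrt{b_i}\,[k\in J_i])_k$, with $P=0$. Here $J_i=(k_n,i]$ if $i\in\mathcal E_n$, and $J_i=[0,i]$ otherwise. These sequences satisfy (10), and the total defect becomes
$$d_k=D_k+(1-\sigma)b_k+\sum_n[k=k_n]\sum_{i\in\mathcal E_n}b_i. \tag{11}$$

Given coefficients $(c_k)$, put $\Sigma_i=\sum_{k\in J_i}c_k$. Then $c_k=\Sigma_k-\Sigma_{k-1}$, except that
$$c_0=\Sigma_0,\qquad c_{k_n+1}=\Sigma_{k_n+1},\qquad c_{k_n'+1}=\Sigma_{k_n'+1}-\Sigma_{k_n'}-\Sigma_{k_n}.$$
Therefore $X\succeq K\operatorname{diag}(d_k)$ holds if
$$b_i\ge3K(d_i+d_{i+1})\quad(i\notin\{k_n\}),\qquad b_{k_n}\ge3K(d_{k_n}+d_{k_n'+1}). \tag{12}$$

If $\sigma>1$, prescribe $d_k=\tau\phi_k$ and solve (11) for $b_k$. For small $\tau$, this gives $b_k\ge c\phi_k/2$ and $b_{k_n}\ge b_{k_n'}$, so (12) holds.

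If $\sigma=1$, define $b_i$ by equality in (12), first on the excursions and then at the other times.

In both cases $\sum b_i<\infty$ and $d_k\ge\tau\phi_k$, with $\tau>0$ independent of $\varepsilon$.

*Step 3: the steps.* Let $G$ be diagonal, with $\nu_kG_{kk}=\langle u_k,x_k\rangle-\varepsilon^2\langle\hat u_k,\hat x_k\rangle$. This is at least $b_k$, so (a) holds.

Each time has finitely many predecessors under $\prec$. We can thus choose the $\nu_k$ recursively so that $\nu_kd_k\ge2^k$ and, for $l\prec k$,
$$\nu_l\le\nu_k/2,\qquad \sqrt{\nu_l/\nu_k}\,|\langle u_k,x_l\rangle|\le2^{-k-l}\min(d_k,d_l)/(10K).$$
Then (c) holds, and these terms contribute at most $2d_k/(5K)$ to the $k$th row sum of $E$.

The remaining terms are the diagonal ones and the exceptions to (10). By Lemma 2(iii) and (9), they contribute $O(\varepsilon^2\phi_k)$. So (b) holds for small $\varepsilon$. □

### 4.2. The case $\sigma<1$

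Here we cannot prescribe the steps freely. We construct them by running the self-adaptive rule backward along a tree. In this subsection, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\mu$ and $\sigma$.

Give depth $0$ to all times outside the excursions, and depth $1$ to the tails. Phase $j$ of $H_n$ begins with $\ell_j^2$ times of depth $1$. It continues with $\ell_j^2$ repetitions of the following pattern: one time of depth $1$, then $\ell_j$ times of depth $2$.

Let $k^+$ be the first time after $k$ whose depth is at most that of $k$. The *upward* edges $k\to k^+$ form a tree, with graph distance $\operatorname{dist}$. A *ladder* is a maximal chain $k,k^+,k^{++},\dots$ of constant depth.

The set $S_i$ consisting of $i$ and its descendants is an interval ending at $i$. Every path goes up and then down, and the depth changes at most twice on the way down. Hence a ball of radius $r$ contains at most $(r+1)^4$ times.

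For a marked time $s$, define
$$U(s_j)=U_j,\qquad U(k_n')=[k_n',\infty),\qquad U(\min\mathcal T_n)=\mathcal V_n,\qquad U(0)=\mathbb N.$$
Lemma 2 gives, with $c$ independent of $k,l$,
$$|\langle\hat u_k,\hat x_l\rangle|\le4\sum_{s\text{ marked}}a_s[l\in S_s,\ k\in U(s)]+c\sum_nn^22^{-n^4}[l\in\mathcal T_n,\ k\in\mathcal V_n]. \tag{13}$$

Suppose $s$ is in period $n$, $k\in U(s)$, and the path from $s$ to $k$ has $m$ upward and $m'$ downward edges. For large $n_0$,
$$m\ge2^nm'. \tag{14}$$
Indeed, the cases with $m'>0$ are as follows.

| $s$ | $k$ | $m\ge$ | $m'\le$ |
|---|---|---|---|
| any | in $\mathcal E_{n'}$, with $n'>n$ or $s=0$ | $N_{n'}^{2.2}$ | $N_{n'}^{2.1}$ |
| $s_j$, $j\in H_n$ | in $\mathcal E_n$, of depth 2 | $\ell_j^2$ | $\ell_j$ |
| $s_j$, $j\in H_n$, or $\min\mathcal T_n$ | in $\mathcal V_n$ | $2^{7n^3}$ | $2^{6n^3+2}$ |
| $s_j$, $j\in V_n$ | $k_n'$ | $2^{6n}$ | $1$ |

Let $\pi$ be a finite measure with compact support in $[0,1/\nu)$, and write $|\pi|$ for its mass. The *backward step* with parameters $(\nu,e)$ replaces $\pi$ by
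$$\pi^-=(1-\nu\lambda)^{-2}\pi+\mathsf m\,\delta_{1/\nu},\qquad (1-\sigma)\mathsf m=\frac e\nu+\int\frac{\sigma-\nu\lambda}{(1-\nu\lambda)^2}\,d\pi .$$
The value of $\mathsf m$ is chosen so that $\nu\int(\nu\lambda-\sigma)\,d\pi^-=e$. Fix an integer $p$ with $(1-\sigma)^p\le\sigma^2/16$.

**Lemma 4.** *There is $\delta\in(0,1/10)$ such that, for every probability measure $\pi$ on $[0,\sigma/2]$, there are numbers $\bar\nu_0=1,\bar\nu_1,\dots,\bar\nu_p>\sigma$ with $\bar\nu_{r+1}\le(1-3\delta)\bar\nu_r$ and the following property.*

*Perform $p+1$ backward steps from $\pi$, the $r$th with $|\nu/\bar\nu_r-1|\le\delta$ and $|e|\le\delta$. Between steps, multiply the measure by any Borel function with values in $[1,1+\delta]$. Then each new atom has mass at least $\delta$, all total masses are at most $1/\delta$, and the final mass is at least $\frac12(1-\sigma)^{-p}$.*

**Proof.** Fix $\pi$, and first take $e=0$ and no multipliers. The step $\nu=1$ creates a positive atom at $1$.

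For any measure on $[0,1]$ with an atom at $1$ and some mass elsewhere, $\mathsf m(\nu)$ is positive for $\nu\le\sigma$ and tends to $-\infty$ as $\nu\uparrow1$. So it has a zero in $(\sigma,1)$. At a zero, with $h=\nu\lambda$,
$$(1-\sigma)\nu\,\mathsf m'(\nu)=\int\Big(-h+(\sigma-h)\frac{2h}{1-h}\Big)d\pi^-<0,$$
because $\int(\sigma-h)\,d\pi^-=0$ and $h/(1-h)$ is increasing.

Take $p$ successive steps $\nu_1^*,\dots,\nu_p^*$ at such zeros. Each multiplies the measure by a strictly increasing function, and so raises its mean. The new mean is $\sigma/\nu_r^*$. Thus $1>\nu_1^*>\dots>\nu_p^*>\sigma$.

Near this point, the map from the $p$ steps to the $p$ signed masses is smooth. Its Jacobian there is triangular with nonzero diagonal. Hence some nearby point $(\bar\nu_r)$ makes all the masses positive. Each of these steps increases the total mass by a factor of at least $1/(1-\sigma)$, since
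$$(1-\sigma)|\pi^-|=\int(1-h)\,d\pi^-=\int(1-h)^{-1}d\pi\ge|\pi|.$$

For fixed $(\bar\nu_r)$, the conclusions persist under small perturbations of the parameters and multipliers, and on a weak* neighborhood of $\pi$. Weak* compactness gives finitely many patterns $(\bar\nu_r)$ and a common $\delta$. □

Put $q=1-\delta$. Fix $\gamma>1$ with $\gamma^{p+1}\le2$ and $\gamma\le q^{-1/16}$. We shall choose a small $\tau$, then a small $\kappa$, then a large $n_0$, and finally a small $\varepsilon$.

Let $\phi_k=\sum_l\gamma^{-\operatorname{dist}(k,l)}a_l$. For $k$ in a ladder $\mathcal L$, define, recursively from depth $2$ to depth $0$,
$$\psi_k=\phi_k+\kappa^{-1}\sum_{l\in\mathcal L}\gamma^{-\operatorname{dist}(k,l)}\sum_{l<i<l^+}\psi_i .$$
The sums $\sum\phi_k$ and $\sum\psi_k$ are bounded independently of $n_0$. The sequence $\phi$ changes by a factor of at most $\gamma$ along any edge, and $\psi$ does so along any edge within a ladder.

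At the last time of a finite ladder, we have $\psi\le2\phi$. This is trivial at depth $2$. At $k_n'$, it follows for large $n_0$ from the length of the tail and from $\phi_{k_n'}\ge2^{-8n^3}$.

Given steps $\nu_k$ and weights $b_i$, put
$$w_i(k)=[k\in S_i]\prod_{l=k}^{i-1}(1-\nu_l/\nu_i)^{-1},\qquad \mathbf w_k=(\sqrt{b_i}\,w_i(k))_i\in\ell^2,$$
where the product is needed only for $k\in S_i$. We regard $(\mathbf w_k)$ as a trial sequence with $P=0$. With $M=\operatorname{diag}(1/\nu_i)$,
$$\mathbf w_k-\mathbf w_{k+1}=\nu_kM\mathbf w_k-\iota_k, \tag{15}$$
where $\iota_k$ consists of the coordinates $i$ of $\mathbf w_{k+1}$ with $k\notin S_i$. Thus $\iota_k=0$ unless the depth increases after $k$. In that case, $\iota_k$ is supported on the ladder that starts at $k+1$.

**Lemma 5.** *For small $\tau$ and $\kappa$, there are $\nu_k>0$ and $b_k\asymp\psi_k$ such that $(\mathbf w_k)$ has defect $\tau\phi_k$ and:*

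(i) *$\nu_k\le q\nu_{k^+}$ for all $k$;*

(ii) *$\nu_k\asymp\nu_{k^+}$ within a ladder, and $\nu_k/\nu_{k^+}\asymp\psi_k/\psi_{k^+}\lesssim\kappa$ at the last time of a ladder;*

(iii) *$|\log(\nu_k/\nu_l)|\ge\delta/2$ for $k\in\mathcal V_n$ and $l\in\mathcal T_n$.*

**Proof.** Properties (i) and (ii), with the bound on the size of balls, imply
$$1\le w_i(k)\lesssim1\quad(k\in S_i),\qquad \sum_{k<l<k^+}\nu_l\lesssim\kappa\nu_{k^+}. \tag{16}$$
Put
$$\pi_k=\sum_i\frac{b_i}{\nu_i}w_i(k)^2\delta_{1/\nu_i},\qquad \pi_k'=\prod_{k<l<k^+}(1-\nu_l\lambda)^{-2}\,\pi_{k^+}.$$
By (15), the defect at $k$ is $\tau\phi_k$ exactly when $\pi_k$ comes from $\pi'_k$ by the backward step with parameters $(\nu_k,\tau\phi_k-\|\iota_k\|^2)$. In that case $b_k=\nu_k\mathsf m$.

Start at the first time $k_*$ of a remote period, with $\pi'_{k_*}$ a unit mass at $0$, and proceed through decreasing times. We maintain (i)–(iii) and
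$$b_k\asymp\nu_k|\pi_k|\asymp\psi_k.$$
Cut each ladder, from its end, into blocks of $p+1$ elements. The earliest block may be shorter.

At the last time $k$ of a block, put $\zeta=\psi_k/|\pi'_k|$. Rescale $\lambda$ to $\zeta\lambda$, $\nu$ to $\nu/\zeta$, and $\pi_k'$ to mass one. This divides the parameter $e$ by $\psi_k$.

We claim that the rescaled measure is supported in $[0,\sigma/2]$. This is clear for $k=k_*$. Otherwise it follows from $\zeta/\nu_{k^+}\le\sigma/2$, which we check in two cases.

- If $k^+$ is in the same ladder, it is the earliest time of a complete block. Lemma 4 gives $\nu_{k^+}|\pi_{k^+}|\ge\frac\sigma8(1-\sigma)^{-p}\psi_k$, and the choice of $p$ gives the claim. Also $\zeta/\nu_{k^+}\gtrsim1$.
- If $k$ ends its ladder, then $\zeta/\nu_{k^+}\asymp\psi_k/\psi_{k^+}\le\gamma\kappa$, by the definition of $\psi$.

For each time $l$ of the block, (16) for the times already treated shows that the multiplier in $\pi_l'$ is $1+O(\kappa)$. It also gives
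$$\|\iota_l\|^2\lesssim\sum_{l<i<l^+}\psi_i\le\kappa\psi_l .$$
So Lemma 4 applies to the block when $\tau$ and $\kappa$ are small, and it maintains (i), (ii) and the bounds on $b_l$ and $|\pi_l|$.

Lemma 4 leaves each $\log\nu_l$ free in an interval of length at least $2\delta$. When $l\in\mathcal V_n$, the logarithms of the steps in $\mathcal T_n$ are already fixed and are at least $\delta$ apart. We can therefore also achieve (iii).

Finally, rescale the steps so that $\nu_0=1$, and let $k_*\to\infty$. Each $\nu_k$ and $b_k$ stays in a compact subset of $(0,\infty)$, so a subsequence converges coordinatewise. The atom at $0$ contributes $O(\psi_{k_*}\nu_k/\nu_{k_*})\to0$ to the equation at time $k$. The other terms converge by dominated convergence. □

**Lemma 6.** *Let $\kappa$ be small, and let $\omega_k>0$ satisfy $\omega_{k^+}\le\gamma\omega_k$. For every finitely supported $(c_k)$,*
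$$\sum_i\omega_i\Big(\sum_kc_kw_i(k)\Big)^2\gtrsim\sum_k\omega_kc_k^2 .$$

**Proof.** We work on a finite set $S_{k_*}$, with $k_*$ of depth $0$, that contains the support. By Schur's test, a matrix with entries $O(q^{\operatorname{dist}(i,k)})[k\in S_i]$ has norm $O(1)$ on the weighted space $\ell^2(\omega)$.

Put $\Sigma_k=\sum_{l\in S_k}c_l$. Then $c_k=\Sigma_k-\sum_{l^+=k}\Sigma_l$, so $\|c\|\lesssim\|\Sigma\|$ in that space. Summation by parts gives
$$\sum_kc_kw_i(k)=(\mathcal N\Sigma)_i,\qquad \mathcal N_{ii}=1,\qquad \mathcal N_{ik}=w_i(k)-w_i(k^+)\quad(k\in S_i\setminus\{i\}),$$
with all other entries zero. By Lemma 5 and (16), $0\le\mathcal N_{ik}\lesssim\nu_k/\nu_i$, so $\|\mathcal N\|\lesssim1$.

The matrix $\mathcal N$ is block triangular with respect to the three depths, and each diagonal block is a direct sum over ladders. It suffices to bound the inverse on one ladder.

Number the elements of the ladder consecutively. By (16), $\mathcal N_{ik}=(1+O(\kappa))\mathcal A_{ik}$ there, where
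$$\mathcal A_{ik}=\frac{\nu_k}{\nu_i}\prod_{l=k}^{i-1}(1-\nu_l/\nu_i)^{-1}\qquad(k\le i).$$
The inverse of $\mathcal A$ has entries $\mathcal B_{mi}=\prod_{l=i+1}^m(1-\nu_l/\nu_i)^{-1}$ for $i\le m$. Indeed, for $m>k$,
$$\sum_{i=k}^m\mathcal B_{mi}\mathcal A_{ik}=\nu_k\sum_{i=k}^m\frac{\nu_i^{m-k-1}}{\prod_{l\in[k,m],\,l\ne i}(\nu_i-\nu_l)}=0,$$
since the last sum is a divided difference of order $m-k$ of a polynomial of lower degree.

Now $|\mathcal B_{mi}|\le\prod_{r=1}^{m-i}q^r/(1-q^r)\lesssim q^{m-i}$, so $\|\mathcal B\|\lesssim1$. For small $\kappa$, the inverse of the block of $\mathcal N$ is bounded as well. □

**Lemma 7.** *If $\sigma<1$, the trial sequence $x_k=\varepsilon\hat x_k\oplus\mathbf w_k$ satisfies the hypotheses of Lemma 1 for suitable $\tau,\kappa,n_0,\varepsilon$. The number $\tau$ can be arbitrarily small, and $Y_{kk}+d_k\le3\tau\phi_k$, while $\nu_kG_{kk}\gtrsim\phi_k$.*

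**Proof.** Take $G_{kl}=\langle\mathbf w_k,M\mathbf w_l\rangle$. For small $\varepsilon$, (9) gives $\frac12\tau\phi_k\le d_k\le2\tau\phi_k$ and $Y_{kk}\le\tau\phi_k$. Also $\nu_kG_{kk}\ge b_k\gtrsim\phi_k$. Lemma 6, with $\omega_k=\phi_k$ and with $\omega_k=\phi_k/\nu_k$, proves (a) for small $\tau$.

By (15),
$$R_{kl}=-\langle\iota_k,\mathbf w_l\rangle+\varepsilon^2\langle\hat u_k,\hat x_l\rangle.$$
The first term vanishes unless $k<l<k^+$. In that case put $l_0=k^+-1$ and $r=\operatorname{dist}(l,l_0)$. At most $r+1$ coordinates contribute, and $\psi_{l_0}\le2\phi_{l_0}$. Hence
$$|\langle\iota_k,\mathbf w_l\rangle|\lesssim(r+1)\gamma^r\phi_{l_0},\qquad \nu_l/\nu_k\lesssim\kappa q^r .$$
Its contribution to $E_{kl}$ is thus $\lesssim\sqrt\kappa\,q^{\operatorname{dist}(k,l)/4}\min(\phi_k,\phi_l)$. The corresponding row sums are $\lesssim\sqrt\kappa\,\phi_k$. Fix $\kappa$ so that they are at most $\tau\phi_k/(4K)$.

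For the second term, we claim that, when $n_0$ is large,
$$\nu_s/\nu_k\le q^{\operatorname{dist}(s,k)/2}\qquad(s\text{ marked},\ k\in U(s)). \tag{17}$$
This is immediate if $m'=0$ in (14), so assume $m'>0$.

Each upward edge contributes a factor of at most $q$ to $\nu_s/\nu_k$. Each downward edge within a ladder contributes a factor of at most some $c_1=c_1(\mu,\sigma)$. At most two downward edges change the ladder. Since $\phi_s\ge2^{-n}$ and $\psi$ is bounded, Lemma 5(ii) bounds each of their factors by $c_\kappa2^n\gamma^{m+m'}$. Therefore
$$\nu_s/\nu_k\le q^mc_1^{m'}\big(c_\kappa2^n\gamma^{m+m'}\big)^2.$$
Here $c_1,c_\kappa\ge1$ do not depend on $n_0$. Now $\gamma\le q^{-1/16}$ and $m\ge2^nm'\ge2^n$ give (17).

For $l\in S_s$ and $k\in U(s)$, it follows that
$$\sqrt{\nu_l/\nu_k}\le q^{(\operatorname{dist}(l,s)+\operatorname{dist}(s,k))/4}.$$
So the first sum in (13) contributes $\lesssim\varepsilon^2\sum_sa_sq^{\operatorname{dist}(k,s)/4}\le\varepsilon^2\phi_k$ to the $k$th row sum of $E$.

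By Lemma 5(iii), the second sum contributes $O(\varepsilon^2n^22^{7n^3-n^4})$ to rows $k\in\mathcal V_n\cup\mathcal T_n$, and nothing to other rows. By (9), this is also $O(\varepsilon^2\phi_k)$.

Every nonzero off-diagonal entry of $R$ has been shown to involve distinct steps. Hence (b) holds for small $\varepsilon$. Finally, (17) with $s=0$ gives $1/(\nu_k\phi_k)\le(\gamma q^{1/2})^{\operatorname{dist}(0,k)}/\phi_0$, which proves (c). □

### 4.3. Main results

**Theorem 1.** *Let $\mu,\sigma>0$ and $\mu+\sigma<2$. There are real Hilbert spaces $\mathcal H_1,\mathcal H_2$, a closed subspace $C\subseteq\mathcal H_1$, a compact linear operator $A:\mathcal H_1\to\mathcal H_2$ and a point $x^0$ such that the sequence (3), with $Q=\{0\}$, converges weakly to a solution of (1) but does not converge in norm.*

**Proof.** Apply Lemma 1 to the trial sequence of Lemma 3 or Lemma 7. The resulting orbit satisfies
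$$\|x^k-x^l\|=\|x_k-x_l\|\ge\varepsilon\|\hat x_k-\hat x_l\|,$$
so it is not Cauchy, by Lemma 2(i). Weak convergence to a solution under (4) is Theorem 1 of [6]. □

**Remark 1.** The map $x^k\mapsto x^k-\eta_kA^*Ax^k$ is the subgradient projector of the seminorm $\|A\cdot\|$. Taking $\mu=\sigma=1/2$, we see that the iterates of the average of a linear projection and this subgradient projector need not converge in norm.

The adaptive choice in [6] uses $\mu=\beta_k\theta$ and $\sigma=(1-\beta_k)\rho$ at step $k$. Here $\beta_k$ is the point of $[\underline\beta,\overline\beta]\subset(0,1)$ nearest to
$$\beta_k^*=\frac12+\frac{\theta(2-\theta)\|y^k\|^2-\rho(2-\rho)\eta_k\|r^k\|^2}{2\|\theta y^k-\rho\eta_kA^*r^k\|^2}.$$

**Corollary 1.** *If $\theta,\rho\in(0,2)$ and $(1-\underline\beta)\rho<1$, the method with the adaptive choice also has an orbit that does not converge in norm, on a linear SFP with compact $A$.*

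**Proof.** Use Lemma 7 with $\mu=\underline\beta\theta$ and $\sigma=(1-\underline\beta)\rho$. By (5),
$$\|y^k\|^2\lesssim\tau\eta_k\|r^k\|^2=\tau\|\eta_kA^*r^k\|^2 .$$
As $\tau\to0$, it follows that $\beta_k^*\to1-1/\rho<\underline\beta$, uniformly in $k$. For small $\tau$, the adaptive rule thus selects $\underline\beta$ at every step and generates the same orbit. □

The next theorem locates the cause of the failure. Its proof adapts the argument of Jones [12], which was also used for Landweber iteration in [18].

**Theorem 2.** *Suppose that $C-x^*$ and $Q-Ax^*$ are symmetric about the origin for some $x^*\in\Gamma$, as is the case for affine sets. Let $x^{k+1}=x^k-\mu_ky^k-\nu_kA^*r^k$, with $\mu_k,\nu_k>0$, and put $D_k=\mu_k\|y^k\|^2+\nu_k\|r^k\|^2$. Assume that $\|x^{k+1}-x^k\|^2\le cD_k$ for a constant $c<2$, and that*
$$\sum_k\min\Big\{\frac{\mu_k}{\mu_0+\dots+\mu_k},\ \frac{\nu_k}{\nu_0+\dots+\nu_k}\Big\}=\infty. \tag{18}$$
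*Then $(x^k)$ converges in norm to a solution of (1). This applies to (2) when $\inf\rho_k>0$. It also applies to (3), under (4), when $\sigma\eta_k$ is replaced by $\min\{\sigma\eta_k,\Theta\log(k+2)\}$ for any $\Theta>0$.*

**Proof.** We may take $x^*=0$. Put $c_k=\mu_k\langle y^k,P_Cx^k\rangle+\nu_k\langle r^k,P_QAx^k\rangle\ge0$. Then
$$\|x^k\|^2-\|x^{k+1}\|^2\ge(2-c)D_k+2c_k,$$
so $\|x^k\|$ converges and $\sum(D_k+c_k)<\infty$. By (18), the numbers
$$F_m=\|y^m\|^2\sum_{k\le m}\mu_k+\|r^m\|^2\sum_{k\le m}\nu_k$$
tend to zero along a subsequence.

By symmetry, $|\langle y^k,z\rangle|\le\langle y^k,P_Cx^k\rangle$ for $z\in C$, and likewise for $Q$. Write $x^m=P_Cx^m+y^m$ and $Ax^m=P_QAx^m+r^m$. For $n<m$, the Cauchy–Schwarz inequality gives
$$|\langle x^n-x^m,x^m\rangle|\le\sum_{k\ge n}c_k+\Big(F_m\sum_{k\ge n}D_k\Big)^{1/2}.$$
Since $\|x^n-x^m\|^2=\|x^n\|^2-\|x^m\|^2-2\langle x^n-x^m,x^m\rangle$, letting $m\to\infty$ along the subsequence shows that $(x^k)$ is Cauchy. Its limit lies in $\Gamma$, because $y^m\to0$ and $r^m\to0$ along that subsequence.

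For (2), we have $c=1$ and $\mu_k=\nu_k=\tau_k\ge\rho_k/(2+2\|A\|^2)$ until a solution is reached. Then (18) follows from the Abel–Dini theorem.

For the capped scheme, the Cauchy–Schwarz inequality gives $c=\mu+\sigma$. The steps $\nu_k$ are bounded away from zero, so the terms of (18) are at least a constant multiple of $1/((k+1)\log(k+2))$. □

## 5. Some Concluding Remarks

For constant parameters, the weak convergence theorem of [6] cannot be strengthened to norm convergence at any point of the range (4), even for linear problems with a compact operator. The same holds for the scheme of [5]. On linear problems, norm convergence is recovered by using a common step, or by a logarithmic cap that requires no knowledge of $\|A\|$. Our examples are necessarily infinite-dimensional, and their operators are obtained from Gram matrices rather than from closed formulas.

Two questions remain. Corollary 1 does not cover the adaptive choice when $(1-\underline\beta)\rho\ge1$. We also do not know how fast the cap in Theorem 2 may grow before norm convergence is lost.
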